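# A SHORT PROOF OF STRONG STATIONARITY FOR NONSMOOTH, SEMILINEAR PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong stationarity theorem of Meyer and Susu for the optimal control of a semilinear parabolic equation. The linear part has maximal parabolic regularity, the lower-order nonlinearity is Lipschitz on bounded sets and directionally differentiable, and the objective is Fréchet-differentiable. The controls are unconstrained and act through an operator with dense range. One contraction argument yields an exact penalty inequality, and one Hahn–Banach extension then yields both dual variables. The proof uses no regularization, solves no linearized equation, and does not differentiate the control-to-state map. We also determine in which sense the multiplier is unique.

**Key words.** Optimal control of PDEs, strong stationarity, exact penalization

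## 1. Introduction

We consider the optimal control of a semilinear evolution equation whose nonlinearity has only one-sided directional derivatives. The linearized equation is then itself nonlinear, so an adjoint state cannot be defined by transposing it. Meyer and Susu [13, Theorem 5.3] showed that local minimizers nevertheless satisfy an optimality system with an adjoint state, a multiplier, and a sign condition. Their setting requires maximal parabolic regularity, unconstrained controls, and a control operator with dense range. Our purpose is to prove this theorem by a simpler argument.

We vary the state and the control independently. The perturbed pair violates the state equation, but a contraction repairs it at a cost proportional to the residual. This gives a single inequality, (3.2) below, valid for all pairs of directions. Applied to a direction and its negative, it produces the adjoint state and the multiplier. Applied with a small residual, it produces the sign condition.

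The terminology comes from mathematical programs with equilibrium constraints [16]. A system without sign condition is called *weak stationarity*. The full system is called *strong stationarity*, since it is equivalent to the nonnegativity of the directional derivatives of the reduced objective, see [13, Section 5].

Let us compare the argument with earlier ones. Writing $S$ for the control-to-state map, the proof in [13] rests on

- (a) the existence and local Lipschitz continuity of $S$,
- (b) the solvability and Lipschitz stability of the linearized equation,
- (c) the directional differentiability of $S$,
- (d) the density of the range of the directional derivative,
- (e) a limit analysis for smoothed control problems, which supplies the adjoint state.

The use of density goes back to Mignot [14] and Mignot and Puel [15]. For related problems it is known that (e) can be replaced by a Hahn–Banach extension of the derivative of the objective with respect to the control, see De los Reyes and Meyer [8] and Brokate and Christof [5, Theorem 7.1]. A Hahn–Banach extension of the multiplier occurs in [13] and, in the elliptic case, in [6, Theorem 4.12]. Betz [2] proved an abstract strong stationarity theorem for coupled systems, in which unique solvability and analogues of (b) and (c) are hypotheses, see also [3, Assumption 2.3 and Theorem 2.7]. All of these proofs pass through the directional derivative of $S$, and the shortest route to [13, Theorem 5.3] that we can assemble from them still contains (a)–(d). Here, one local fixed point argument takes the place of (a), and (b)–(e) are not needed.

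The tools are classical. Deducing an exact penalty from an error bound is a standard principle, see Ioffe [12] and Clarke [7, Proposition 2.4.3]. For the exact penalization of ordinary differential equations we refer to Dolgopolik and Fominyh [10]. Exponentially weighted norms are due to Bielecki [4], and the localization in time and the uniqueness argument at the end of our proof follow [13]. Our contribution is the combination that bypasses the sensitivity analysis of $S$. No result of [13] is used.

Section 2 contains the assumptions and two estimates. The penalty inequality is proved in Section 3 and the main theorem in Section 4. Section 5 treats the heat equation with the max-function, and Appendix A shows that $S$ is well defined under the growth condition of [13]. Neither of these last two parts enters the proof of the theorem.

**Notation.** For a Banach space $Z$ we abbreviate $L^r(Z):=L^r(]0,T[;Z)$, and likewise $W^{1,r}(Z)$. The exponent conjugate to $r$ is $r'$, and $\langle\cdot,\cdot\rangle$ stands for dual pairings. We use the standard identification $L^r(Z)^*=L^{r'}(Z^*)$, valid for reflexive separable $Z$ and $1<r<\infty$, see [11, Theorem IV.1.14].

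## 2. Standing Assumptions and Preliminaries

We study the problem

$$
\left.\begin{aligned}
\min\quad & J(y,u)\\
\text{s.t.}\quad & \dot y+Ay+f(y)=Bu\ \text{ in } ]0,T[,\qquad y(0)=0.
\end{aligned}\right\}\tag{P}
$$

**Assumption 2.1.**

1. *$T>0$, $\theta\in\,]0,1[$, and $1/(1-\theta)<r<\infty$. The spaces $X$, $Y$, and $U$ are real, reflexive, separable Banach spaces.*
2. *$A$ is a closed, densely defined linear operator in $X$, and its domain $\mathcal D$ carries the graph norm. It has maximal parabolic $L^r$-regularity, that is, $\Lambda:=\partial_t+A$ maps*
$$\mathbb W:=\{w\in W^{1,r}(X)\cap L^r(\mathcal D): w(0)=0\}$$
*bijectively onto $L^r(X)$.*
3. *The real interpolation space $(X,\mathcal D)_{\theta,\infty}$ embeds continuously into $Y$.*
4. *$f:Y\to X$ is Lipschitz on bounded sets, and the limit $f'(y;v)=\lim_{\tau\searrow0}(f(y+\tau v)-f(y))/\tau$ exists in $X$ for all $y,v\in Y$.*
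5. *$B:U\to X$ is a bounded linear operator with dense range.*
6. *$J:L^r(\mathcal D)\times L^r(U)\to\mathbb R$ is Fréchet-differentiable.*

By the open mapping theorem, $\Lambda$ is an isomorphism. The space $\mathcal D$ is reflexive and separable, being isomorphic to a closed subspace of $X\times X$. Functionals on $X$ or $Y$ act on $\mathcal D$ by restriction, and $A^*:X^*\to\mathcal D^*$ is the adjoint of $A:\mathcal D\to X$.

A pair $(y,u)\in\mathbb W\times L^r(U)$ is *feasible* if $\Lambda y+f(y)=Bu$. A feasible pair is *locally optimal* if it minimizes $J$ among the feasible pairs in one of its neighborhoods in $\mathbb W\times L^r(U)$.

**Remark 2.2.** Assumption 2.1 is contained in the hypotheses of [13, Theorem 5.3]. Those hypotheses also include a linear growth condition on $f$, under which each control $u$ has exactly one state $S(u)\in\mathbb W$, see Appendix A. If $\bar u$ is a local minimizer of $u\mapsto J(S(u),u)$, as in [13], then $(S(\bar u),\bar u)$ is therefore locally optimal in the above sense.

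The first estimate is a version of the classical trace theorem, cf. [1, Theorem III.4.10.2]. We include its proof.

**Lemma 2.3.** *There is $c_0>0$ such that, for all $w\in\mathbb W$ and $t\in[0,T]$, we have $w(t)\in Y$ and*

$$
\|w(t)\|_Y^r\le c_0^r\int_0^t\|\Lambda w(s)\|_X^r\,ds.\tag{2.1}
$$

*Proof.* The norm of $x$ in $(X,\mathcal D)_{\theta,\infty}$ is

$$\sup_{s>0}\,s^{-\theta}\inf_{m\in\mathcal D}\big(\|x-m\|_X+s\|m\|_{\mathcal D}\big).$$

Extend $w$ by zero to negative times and let $x=w(T)$. For $s\le1$ take $m=s^{-1}\int_{T-s}^Tw\,dt$. By Hölder's inequality,

$$
\|x-m\|_X+s\|m\|_{\mathcal D}\le s^{1-1/r}\big(\|\dot w\|_{L^r(X)}+\|w\|_{L^r(\mathcal D)}\big),
$$

and $s^{1-1/r}\le s^\theta$. For $s>1$ take $m=0$ and use $\|x\|_X\le T^{1-1/r}\|\dot w\|_{L^r(X)}$. Thus $w\mapsto w(T)$ is bounded from $\mathbb W$ to $Y$. Since $\Lambda$ is an isomorphism, this is (2.1) for $t=T$. For general $t$, apply this case to the delayed function $w(\cdot-T+t)$, which lies in $\mathbb W$ because $w(0)=0$. □

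Every $w\in\mathbb W\subset L^r(Y)$ is thus bounded and measurable with values in $Y$, so that $f(w)\in L^\infty(X)$. For $\mu>0$ we define equivalent norms on $L^r(X)$ and $\mathbb W$ by

$$
|z|_\mu:=\Big(\int_0^Te^{-\mu t}\|z(t)\|_X^r\,dt\Big)^{1/r},\qquad \|w\|_\mu:=|\Lambda w|_\mu .
$$

**Lemma 2.4.** *For every bounded set $\mathcal B\subset\mathbb W$ there is $\mu>0$ such that*

$$
|f(w_1)-f(w_2)|_\mu\le\tfrac12\|w_1-w_2\|_\mu\qquad\forall\,w_1,w_2\in\mathcal B.
$$

*Proof.* By (2.1) and Fubini's theorem, every $w\in\mathbb W$ satisfies

$$
\int_0^Te^{-\mu t}\|w(t)\|_Y^r\,dt\le c_0^r\int_0^T\|\Lambda w(s)\|_X^r\int_s^Te^{-\mu t}\,dt\,ds\le\frac{c_0^r}{\mu}\,\|w\|_\mu^r.\tag{2.2}
$$

Again by (2.1), the functions in $\mathcal B$ take their values in a bounded subset of $Y$. Let $L_{\mathcal B}>0$ be a Lipschitz constant of $f$ on that subset, and use (2.2) with $w=w_1-w_2$ and $\mu=(2c_0L_{\mathcal B})^r$. □

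## 3. Exact Penalization

From now on $(\bar y,\bar u)$ is locally optimal. Let $L$ be a Lipschitz constant of $f$ on the closed ball of radius $1+\sup_t\|\bar y(t)\|_Y$ around $0$ in $Y$. Passing to the limit in the difference quotients gives

$$
\|f'(\bar y(t);v_1)-f'(\bar y(t);v_2)\|_X\le L\|v_1-v_2\|_Y,\qquad f'(\bar y(t);0)=0\tag{3.1}
$$

for all $t\in[0,T]$ and $v_1,v_2\in Y$. For $(\eta,h)\in\mathbb W\times L^r(U)$ we set

$$
\ell(\eta,h):=\partial_yJ(\bar y,\bar u)\eta+\partial_uJ(\bar y,\bar u)h,\qquad
R(\eta,h):=\Lambda\eta+f'(\bar y;\eta)-Bh.
$$

No relation between $\eta$ and $h$ is imposed.

**Proposition 3.1 (Penalty inequality).** *There is $C\ge0$ such that*

$$
\ell(\eta,h)+C\,\|R(\eta,h)\|_{L^r(X)}\ge0\qquad\forall\,(\eta,h)\in\mathbb W\times L^r(U).\tag{3.2}
$$

*Proof.* Let $\mathcal B$ be the unit ball around $\bar y$ in $\mathbb W$, and fix $\mu$ according to Lemma 2.4. Let $C$ be twice the norm of $\partial_yJ(\bar y,\bar u)$ as a functional on $(\mathbb W,\|\cdot\|_\mu)$. Given $(\eta,h)$ and $\tau>0$, put

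$$
y_\tau:=\bar y+\tau\eta,\qquad u_\tau:=\bar u+\tau h,\qquad \rho_\tau:=|\Lambda y_\tau+f(y_\tau)-Bu_\tau|_\mu .
$$

The quotients $(f(y_\tau)-f(\bar y))/\tau$ converge pointwise to $f'(\bar y;\eta)$ as $\tau\searrow0$. For small $\tau$ they are bounded by $L\sup_t\|\eta(t)\|_Y$, so they also converge in $L^r(X)$. Since $(\bar y,\bar u)$ is feasible, we obtain

$$
\rho_\tau/\tau\to|R(\eta,h)|_\mu\le\|R(\eta,h)\|_{L^r(X)}.\tag{3.3}
$$

In particular, the closed ball $\{w\in\mathbb W:\|w-y_\tau\|_\mu\le2\rho_\tau\}$ lies in $\mathcal B$ for small $\tau$. On this ball the map

$$
w\mapsto\Lambda^{-1}\big(Bu_\tau-f(w)\big)
$$

has Lipschitz constant $1/2$ with respect to $\|\cdot\|_\mu$, and it moves the center $y_\tau$ by exactly $\rho_\tau$. Hence it maps the ball into itself and has a fixed point $w_\tau$ there.

The pair $(w_\tau,u_\tau)$ is feasible and has distance $O(\tau)$ from $(\bar y,\bar u)$. For small $\tau$, local optimality therefore yields

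$$
\begin{aligned}
0\le J(w_\tau,u_\tau)-J(\bar y,\bar u)
&=\tau\,\ell(\eta,h)+\partial_yJ(\bar y,\bar u)(w_\tau-y_\tau)+o(\tau)\\
&\le\tau\,\ell(\eta,h)+C\rho_\tau+o(\tau).
\end{aligned}
$$

Divide by $\tau$ and use (3.3). □

## 4. Strong Stationarity

The optimality system can now be read off from (3.2).

**Theorem 4.1 (Strong stationarity).** *Let Assumption 2.1 hold, and let $(\bar y,\bar u)$ be locally optimal for* (P)*. Then there are*

$$
p\in W^{1,r'}(\mathcal D^*)\cap L^{r'}(X^*)\qquad\text{and}\qquad\lambda\in L^{r'}(Y^*)
$$

*such that*

$$
-\dot p+A^*p+\lambda=\partial_yJ(\bar y,\bar u)\ \text{ in }L^{r'}(\mathcal D^*),\qquad p(T)=0,\tag{4.1a}
$$

$$
\langle\lambda(t),v\rangle\ge\langle p(t),f'(\bar y(t);v)\rangle\qquad\forall\,v\in\mathcal D,\ \text{f.a.a. }t\in\,]0,T[,\tag{4.1b}
$$

$$
B^*p(t)+\partial_uJ(\bar y,\bar u)(t)=0\qquad\text{f.a.a. }t\in\,]0,T[.\tag{4.1c}
$$

*The exceptional set in* (4.1b) *does not depend on $v$. The adjoint state $p$ is unique, and $\lambda$ is unique as an element of $L^{r'}(\mathcal D^*)$. It is unique in $L^{r'}(Y^*)$ if and only if $\mathcal D$ is dense in $Y$.*

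*Proof.* (i) *Dual variables.* Applying (3.2) to $\pm(\eta,h)$ and using (3.1), we find

$$
|\ell(\eta,h)|\le C\,\|\Lambda\eta-Bh\|_{L^r(X)}+CL\,\|\eta\|_{L^r(Y)}.
$$

Thus $(\Lambda\eta-Bh,\eta)\mapsto\ell(\eta,h)$ is a well-defined bounded linear functional on a subspace of $L^r(X)\times L^r(Y)$. The Hahn–Banach theorem provides $p\in L^{r'}(X^*)$ and $\lambda\in L^{r'}(Y^*)$ with

$$
\ell(\eta,h)=\langle p,\Lambda\eta-Bh\rangle+\langle\lambda,\eta\rangle\qquad\forall\,(\eta,h)\in\mathbb W\times L^r(U).\tag{4.2}
$$

(ii) *The two equations.* Setting $\eta=0$ in (4.2) gives (4.1c). Next set $h=0$ and $\eta=\varphi v$, where $v\in\mathcal D$ and $\varphi\in C^1([0,T])$ with $\varphi(0)=0$. As $v$ is arbitrary,

$$
\int_0^T\dot\varphi\,p\,dt=\int_0^T\varphi\,\big(\partial_yJ(\bar y,\bar u)-A^*p-\lambda\big)\,dt\quad\text{in }\mathcal D^*.
$$

The term in parentheses belongs to $L^{r'}(\mathcal D^*)$, and compactly supported $\varphi$ show that it equals $-\dot p$. Hence $p\in W^{1,r'}(\mathcal D^*)$. The choice $\varphi(t)=t$ and an integration by parts then give $Tp(T)=0$. This proves (4.1a).

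(iii) *The sign condition.* By (4.2) and (3.2),

$$
\begin{aligned}
\langle\lambda,\eta\rangle-\langle p,f'(\bar y;\eta)\rangle
&=\ell(\eta,h)-\langle p,R(\eta,h)\rangle\\
&\ge-\big(C+\|p\|_{L^{r'}(X^*)}\big)\,\|R(\eta,h)\|_{L^r(X)}.
\end{aligned}
$$

The left-hand side does not depend on $h$. Moreover, $\inf_h\|R(\eta,h)\|_{L^r(X)}=0$, because the simple functions with values in the range of $B$ are dense in $L^r(X)$. So the left-hand side is nonnegative for every $\eta\in\mathbb W$.

Take $\eta=\varphi v$ with $v\in\mathcal D$ and $0\le\varphi\in C_c^\infty(]0,T[)$. Since $f'(\bar y(t);\cdot)$ is positively homogeneous,

$$
\int_0^T\varphi(t)\,\big(\langle\lambda(t),v\rangle-\langle p(t),f'(\bar y(t);v)\rangle\big)\,dt\ge0.
$$

Hence, for each $v$, the inequality in (4.1b) holds for almost all $t$. One null set serves for a countable dense subset of $\mathcal D$, and then for all of $\mathcal D$ by (3.1).

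(iv) *Uniqueness.* Since $B$ has dense range, $B^*$ is injective, and (4.1c) determines $p$. Then (4.1a) determines the restriction of $\lambda(t)$ to $\mathcal D$ for almost all $t$. If $\mathcal D$ is dense in $Y$, this determines $\lambda$. Otherwise some nonzero element of $Y^*$ vanishes on $\mathcal D$, and adding it to $\lambda$ does not affect (4.1). □

**Remark 4.2.** In [13, Theorem 5.3] the multiplier is called unique without a density hypothesis. This has to be read as uniqueness of its action on $\mathcal D$, which is all that enters (4.1). Literal uniqueness in $L^{r'}(Y^*)$ can fail under the assumptions of [13]. They admit the Dirichlet Laplacian on $X=L^2(0,1)$ with $Y=H^1(0,1)$, $\theta=3/4$, and $r=5$, and there the functional $v\mapsto v(0)$ can be added to $\lambda$. With this necessary reading, Theorem 4.1 contains the whole of [13, Theorem 5.3].

**Remark 4.3.** Several hypotheses of [13] were not used: the convexity of $J$, the continuity of $J'$, the compactness of $\mathcal D\hookrightarrow X$, and the growth condition on $f$. Nor do we need the smooth approximations of $f$ from [13, Assumption 4.2], on which the original construction of $p$ relies. The dense range of $B$ enters only in steps (iii) and (iv). Thus the weak stationarity system (4.1a), (4.1c) has a solution for every bounded $B$.

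**Remark 4.4.** Assumption 2.1.3 and the bound $r>1/(1-\theta)$ served only to ensure that $\mathcal D\hookrightarrow Y$ and that $w\mapsto w(T)$ is bounded from $\mathbb W$ to $Y$. For any $r\in\,]1,\infty[$, they may be replaced by these two properties.

## 5. Application to a concrete setting

Let $\Omega\subset\mathbb R^n$ be a bounded domain. As in [13, Section 6], take

$$
X=H^{-1}(\Omega),\quad\mathcal D=H_0^1(\Omega),\quad U=Y=L^2(\Omega),\quad A=-\Delta,\quad f(y)=-\max\{y,0\},
$$

and let $B$ be the embedding of $L^2(\Omega)$ into $H^{-1}(\Omega)$. The next statement is [13, Theorem 6.8] for $r>2$, and it also covers $r=2$.

**Corollary 5.1.** *In this setting, let $2\le r<\infty$, let $J$ be Fréchet-differentiable on $L^r(H_0^1(\Omega))\times L^r(L^2(\Omega))$, and let $(\bar y,\bar u)$ be locally optimal. Then there are unique $p\in W^{1,r'}(H^{-1}(\Omega))\cap L^{r'}(H_0^1(\Omega))$ and $\lambda\in L^{r'}(L^2(\Omega))$ with*

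$$
-\dot p-\Delta p+\lambda=\partial_yJ(\bar y,\bar u),\qquad p(T)=0,\qquad p+\partial_uJ(\bar y,\bar u)=0,\tag{5.1}
$$

$$
-\chi_{\{\bar y\ge0\}}\,p\le\lambda\le-\chi_{\{\bar y>0\}}\,p\qquad\text{a.e. in }]0,T[\,\times\,\Omega,\tag{5.2}
$$

*where $\chi$ denotes the characteristic function of a set.*

*Proof.* Negative generators of analytic semigroups on a Hilbert space have maximal $L^r$-regularity for all $r\in\,]1,\infty[$, see [9]. This applies to the positive self-adjoint operator $A$ on $H^{-1}(\Omega)$. The map $f$ is Lipschitz, and it is directionally differentiable by dominated convergence. The identity $\|w(T)\|_{L^2(\Omega)}^2=2\int_0^T\langle\dot w,w\rangle\,dt$ gives the bound required in Remark 4.4. So Theorem 4.1 applies and yields (5.1), which determines $p$ and $\lambda$.

By density and (3.1), the inequality (4.1b) extends to all $v\in L^2(\Omega)$. For $v\ge0$ we have

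$$
f'(y;v)=-\chi_{\{y\ge0\}}v,\qquad f'(y;-v)=\chi_{\{y>0\}}v.
$$

Testing with $v$ and $-v$ gives (5.2). □

## Appendix A. Global Existence for the State Equation

**Lemma A.1.** *In addition to Assumption 2.1, suppose that there is $K>0$ with $\|f(y)\|_X\le K(1+\|y\|_Y)$ for all $y\in Y$. Then, for each $u\in L^r(U)$, exactly one $y\in\mathbb W$ satisfies $\Lambda y+f(y)=Bu$.*

*Proof.* The solutions are the fixed points of $\Phi(w):=\Lambda^{-1}(Bu-f(w))$. With $\nu:=(2c_0K)^r$ and $a:=|Bu|_\nu+KT^{1/r}$, estimate (2.2) gives $\|\Phi(w)\|_\nu\le a+\frac12\|w\|_\nu$. So $\Phi$ maps the closed bounded set $\{w:\|w\|_\nu\le2a\}$ into itself. By Lemma 2.4 it is a contraction there in a suitable equivalent norm, and hence it has a fixed point. Lemma 2.4, applied to a set consisting of two fixed points, shows that they coincide. □
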